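\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\lm}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cav}{Cav}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Blackwell Theorem for Markovian Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An environment for Markovian persuasion consists of an irreducible aperiodic transition matrix, a discount factor and a prior. We ask when one environment is better than another for every sender. Payoffs are continuous in the receiver's belief, which concerns the current state and a fixed parameter known to the sender. We prove that $(N,\lm',p')$ is at least as good as $(M,\lm,p)$ in all such problems if and only if the two have the same discounted average distribution of states and $N=\E[M^\tau]$ for a random time $\tau$ with $\E[\lm^{-\tau}]\le 1/\lm'$. Without the parameter, the condition $N=\E[M^\tau]$ characterizes the ranking of asymptotic values whenever $M$ has real spectrum, and we determine exactly the matrices $M$ for which it does so. We also show that the asymptotic value, as a function of the payoff, determines the transition matrix, homotheties being the only exception. For problems with a parameter, the time-change criterion extends to arbitrary finite-valued processes that the sender observes only partially.
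\end{abstract}

\maketitle

\section{Introduction}

In the persuasion model of Kamenica and Gentzkow \cite{KG} a sender commits to a way of disclosing a state of nature, and his value is the concavification of his payoff function at the prior. When the state follows a Markov chain and the receiver acts in every period, each signal also shapes what she will believe later. The value then depends on the sender's \emph{environment}: the transition matrix, the discount factor and the prior. It has been computed in special cases \cite{Ely,RSV,AHNS}.

Lehrer and Shaiderman \cite{LS} identified the chains that are best for a patient sender. His value never exceeds the static value at the stationary distribution. It reaches this bound for every payoff function precisely when the transition matrix is a homothety, that is, when in each period the state stays put with a fixed probability and is otherwise redrawn from the stationary distribution. Their theorem leaves open how two other chains compare. Is a less persistent state better for the sender, since today's signal says less about tomorrow? Can a change in the dynamics make up for a change in patience?

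In this paper we treat these questions as Blackwell \cite{Blackwell} treated the comparison of experiments. One environment \emph{dominates} another if it gives a weakly higher value in every persuasion problem. We consider irreducible aperiodic chains and payoffs that are continuous in the receiver's belief. A problem may involve, besides the moving state, a parameter that is drawn once and is known to the sender, like the state in \cite{KG}.

The main theorem characterizes dominance. The environment $(N,\lm',p')$ dominates $(M,\lm,p)$ if and only if the two have the same discounted average distribution of states, and there is a random time $\tau$ such that
\[
N=\E[M^\tau]\qquad\text{and}\qquad \E[\lm^{-\tau}]\le 1/\lm' .
\]
Thus the only change of dynamics that can help every sender is to run the same chain on a random clock. The inequality gives the exact rate of exchange between the clock and the discount factor.

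The reason a random clock helps is simple. To sustain a distribution of posteriors, the sender must be able to restore it after the chain has moved. If he can do so after one step, he can do so after any number of steps, and hence after a random number. The substance of the theorem is the converse. For a discounting sender we prove it with a strategy that keeps an encrypted record of the states, using the parameter as a key. For a patient sender we use finite absorbing sets in the sense of \cite{LS}.

A second set of results concerns the model of \cite{LS}, which has no parameter. Suppose that $M$ has real spectrum, as every reversible chain does. Then $N$ is at least as good as $M$ for every patient sender if and only if $N=\E[M^\tau]$. We find the exact spectral condition on $M$ under which this equivalence holds. As a consequence, lower persistence is not in general better. In a standard three-state approximation of an autoregressive process, lowering the autocorrelation from $0.9$ to $0.81$ hurts no patient sender, whereas lowering it to $0.5$ hurts some. We also prove, with no spectral assumption, that two different chains give the same asymptotic value for every payoff function only if both are homotheties. This contains the homothety theorem of \cite{LS}.

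Finally, we drop the Markov property. The sender observes an arbitrary finite-valued process correlated with the states, and periods carry arbitrary positive weights. For problems with a parameter, one such environment dominates another if and only if the latter can be simulated from the former, in real time, on a random clock. For constant processes this is Blackwell's garbling criterion.

The closest papers to ours are \cite{LS} and Shaiderman \cite{Sh}. The latter proves that, from a stationary prior, the value is non-increasing in the discount factor. For the chains and payoffs considered here, this is the case $\tau\equiv1$ of the easy direction of our main theorem. Both papers keep the transition matrix fixed or compare it with the static benchmark.

More broadly, the paper is related to the comparison of sequential experiments by Greenshtein \cite{Gr}, Renou and Venel \cite{RenouV}, and Whitmeyer and Williams \cite{WW}. These authors rank sources of information for a decision maker. In the basic model of \cite{RenouV} the criterion is a garbling between discounted mixtures of experiments, which need not respect the order of the periods. A sender cannot take back what he has disclosed, and so our clock must move forward. Running a chain on a random clock is the discrete form of Bochner's subordination. The description of long-run values by invariant measures, of which Lemma \ref{lm:outcomes} is a variant, goes back to Renault and Venel \cite{RV}. Lemma \ref{lm:algebra} is a relative of the theory of reflexive operators \cite{DF,HIY}, from which we borrow the use of separating vectors.

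Section \ref{sec:model} describes the model and a running example. Section \ref{sec:main} states the main theorem. Section \ref{sec:additional} treats problems without a parameter and general processes. Section \ref{sec:homothety} determines when two chains have the same asymptotic value. All proofs are in Section \ref{sec:proofs}.

\section{The Model}\label{sec:model}

Let $K=\{1,\dots,k\}$, $k\ge2$, be the set of states. Throughout, a \emph{transition matrix} is an irreducible and aperiodic stochastic matrix on $K$. We denote by $\pi_M$ the stationary distribution of $M$. We put $M^0=I$ and $M^\infty=\lim_n M^n$, so that every row of $M^\infty$ equals $\pi_M$.

An \emph{environment} is a triple $E=(M,\lm,p)$, where $M$ is a transition matrix, $\lm\in(0,1]$ and $p\in\Delta(K)$. The states $(X_n)_{n\ge1}$ form a Markov chain with transition matrix $M$ and initial distribution $p$. We abbreviate $(M,\lm,\pi_M)$ to $(M,\lm)$.

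A \emph{problem} is a triple $P=(\Theta,\rho,u)$, where $\Theta$ is a finite set, $\rho\in\Delta(\Theta)$, and $u:\Delta(\Theta\times K)\to\R$ is continuous. A \emph{parameter} $\theta$ is drawn from $\rho$ once and for all, independently of the chain. The problem is \emph{simple} if $\Theta$ is a singleton. Simple problems are those studied in \cite{LS}.

The sender commits to a \emph{strategy}. In period $n$ it draws a signal from a countable set, by a lottery that may depend on $\theta$, on $X_1,\dots,X_n$ and on the earlier signals. The receiver sees only the signals. Let $p_n\in\Delta(\Theta\times K)$ be her posterior on $(\theta,X_n)$ after the $n$th signal. As in \cite{LS}, her decision depends only on $p_n$, and $u(p_n)$ is the resulting expected payoff of the sender. For $\lm<1$ the \emph{value} is
\[
v(E,P)=\sup\ \E\Big[(1-\lm)\sum_{n\ge1}\lm^{n-1}u(p_n)\Big],
\]
where the supremum is over strategies.

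The case $\lm=1$ stands for a patient sender. There we require $p=\pi_M$ and define $v((M,1),P)=\lim_{\lm\uparrow1}v((M,\lm),P)$. The limit exists by Lemma \ref{lm:outcomes}. For a simple problem it is the asymptotic value of \cite{LS}, which we denote by $v_\infty(u,M)$.

\begin{example}\label{ex:1}
A firm has two independent divisions, each of which is either good or bad. In every period each division keeps its condition with probability $a=(1+\beta)/2$ and changes it with probability $b=(1-\beta)/2$, where $0<\beta<1$. The state records the number of good divisions. Its transition matrix is
\[
M_\beta=\begin{pmatrix}a^2&2ab&b^2\\ ab&a^2+b^2&ab\\ b^2&2ab&a^2\end{pmatrix}.
\]
This is the three-state Rouwenhorst approximation of an autoregressive process with autocorrelation $\beta$ (see \cite{KS}). It is reversible, its stationary distribution is $(\frac14,\frac12,\frac14)$, and its eigenvalues are $1,\beta,\beta^2$. Moreover, $M_\beta=e^{tQ}$ for $\beta=e^{-t}$, where $Q$ is a fixed generator with eigenvalues $0,-1,-2$.
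\end{example}

\section{The Main Theorem}\label{sec:main}

\subsection{Dominance.}

\begin{definition}
An environment $E'$ \emph{dominates} $E$ if $v(E',P)\ge v(E,P)$ for every problem $P$. It \emph{simply dominates} $E$ if the inequality holds for every simple problem.
\end{definition}

One necessary condition is immediate. The \emph{average distribution} of $E=(M,\lm,p)$ is
\[
m_E=(1-\lm)\sum_{n\ge1}\lm^{n-1}pM^{n-1}\quad\text{if }\lm<1,\qquad m_E=\pi_M\quad\text{if }\lm=1 .
\]
In a simple problem with a linear $u$ the value is $u(m_E)$. Hence comparable environments have the same average distribution.

\subsection{Time changes.}

\begin{definition}
A matrix $N$ is a \emph{time change} of $M$ if $N=\E[M^\tau]$ for a random variable $\tau$ with values in $\{0,1,2,\dots,\infty\}$. We call $\tau$ the \emph{clock}, and denote the set of time changes of $M$ by $\T(M)$.
\end{definition}

One step of $N$ consists of $\tau$ steps of $M$. The chain idles if $\tau=0$, and it is redrawn from $\pi_M$ if $\tau=\infty$. The set $\T(M)$ is the closed convex hull of the powers of $M$, and each of its members fixes $\pi_M$. The time changes that use only $\tau\in\{0,\infty\}$, other than $I$, are the homotheties with center $\pi_M$.

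\subsection{The Main Theorem.}

We use the convention that $\lm^{-\infty}=\infty$ for $\lm<1$, and $1^{-\infty}=1$.

\begin{theorem}\label{thm:main}
Let $E=(M,\lm,p)$ and $E'=(N,\lm',p')$ be environments. The following statements are equivalent:
\begin{itemize}
\item[(i)] $E'$ dominates $E$.
\item[(ii)] $m_{E'}=m_E$, and there is a clock $\tau$ such that
\begin{equation}\label{eq:clock}
N=\E[M^\tau]\qquad\text{and}\qquad\E[\lm^{-\tau}]\le1/\lm'.
\end{equation}
\item[(iii)] $m_{E'}=m_E$, and $\lm'N$ lies in the closed convex hull of the matrices $0,\ I,\ \lm M,\ (\lm M)^2,\dots$
\end{itemize}
\end{theorem}

When both priors are stationary, the condition $m_{E'}=m_E$ follows from \eqref{eq:clock}. Consider this case. If $\lm=1$, the inequality in \eqref{eq:clock} is automatic. A patient sender therefore gains, weakly, both from a slower chain such as $\frac12(I+M)$ and from a faster one such as $M^2$. If $\lm<1$, the two changes have different prices. Idling can be traded for additional patience, while the clock $\tau\equiv j$ requires $\lm'\le\lm^j$.

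\begin{example}[Example \ref{ex:1}, continued]
Let $M=M_\beta$ and $N=\frac12(M+M^2)$. The eigenvalues show that any clock with $N=\E[M^\tau]$ has prescribed values of $\E[\beta^\tau]$ and $\E[\beta^{2\tau}]$. These give $\E[(\beta^\tau-\beta)(\beta^\tau-\beta^2)]=0$. The integrand is nonnegative, so $\tau$ is uniform on $\{1,2\}$. Hence $(N,\lm')$ dominates $(M,\lm)$ if and only if $\lm'\le2\lm^2/(1+\lm)$.
\end{example}

\section{Additional Results: Simple Problems and General Processes}\label{sec:additional}

\subsection{Simple problems.}

Condition \eqref{eq:clock}, together with $m_{E'}=m_E$, is of course sufficient for simple dominance. We now ask how much of it remains necessary. Following \cite{LS}, a non-empty set $C\subseteq\Delta(K)$ is \emph{$M$-absorbing} if $qM\in\conv(C)$ for every $q\in C$.

\begin{definition}
A linear map is \emph{tame} if each of its non-real eigenvalues has at least two Jordan blocks of maximal size.
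\end{definition}

Every matrix with real spectrum is tame. This covers all reversible chains, and in particular all birth-and-death chains. A matrix with a simple non-real eigenvalue is not tame.

\begin{theorem}\label{thm:simple}
Let $M$ and $N$ be transition matrices, and assume that $M$ is tame.
\begin{itemize}
\item[(i)] The following statements are equivalent:
\begin{itemize}
\item[(a)] $v_\infty(u,N)\ge v_\infty(u,M)$ for every continuous $u:\Delta(K)\to\R$.
\item[(b)] Every closed $M$-absorbing set is $N$-absorbing.
\item[(c)] $N$ is a time change of $M$.
\end{itemize}
\item[(ii)] If $(N,\lm')$ simply dominates $(M,\lm)$ for some $\lm,\lm'\in(0,1]$, then $N$ is a time change of $M$.
\item[(iii)] $(N,\lm)$ simply dominates $(M,\lm)$ for every $\lm\in(0,1)$ if and only if $N\in\conv\{I,M,M^\infty\}$.
\end{itemize}
\end{theorem}

Tameness is exactly what the equivalence of (a) and (c) requires. When it fails, a binary parameter restores the equivalence.

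\begin{proposition}\label{pr:sharp}
Let $M$ be a transition matrix.
\begin{itemize}
\item[(i)] If $M$ is not tame, some transition matrix $N$ satisfies \emph{(a)} of Theorem \ref{thm:simple} and is not a time change of $M$.
\item[(ii)] If $v((N,1),P)\ge v((M,1),P)$ for every problem $P$ with two equally likely parameter values, then $N$ is a time change of $M$.
\end{itemize}
\end{proposition}

Item (iii) of Theorem \ref{thm:simple} shows a second role of the parameter. In a simple problem, redrawing the state is harmless at every discount factor. With a parameter, it destroys the correlation between the state and the parameter, which a discounting sender may value. We do not have an exact criterion for simple dominance at a single $\lm<1$, nor at $\lm=1$ when $M$ is not tame.

Theorems \ref{thm:main} and \ref{thm:simple} do settle the effect of the length of a period.

\begin{corollary}\label{cor:period}
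Let $Q$ generate an irreducible continuous-time chain on $K$. Assume that $Q$ has real spectrum and at least two distinct nonzero eigenvalues. Let $r\ge0$ and $s,t>0$. Then $(e^{sQ},e^{-rs})$ simply dominates $(e^{tQ},e^{-rt})$ if and only if $s/t$ is an integer.
\end{corollary}

\begin{example}[Example \ref{ex:1}, continued]
Take $r=0$ and $\beta,\gamma\in(0,1)$. The corollary says that $M_\gamma$ is at least as good as $M_\beta$ for every patient sender if and only if $\gamma\in\{\beta,\beta^2,\beta^3,\dots\}$. Every other change in the autocorrelation, in either direction, strictly hurts some patient sender.
\end{example}

\subsection{General processes.}

A \emph{general environment} $G$ consists of a finite set $Z$, a stochastic process $(X_n,Z_n)_{n\ge1}$ with values in $K\times Z$, and positive weights $(w_n)_{n\ge1}$ that sum to $1$. By period $n$ the sender has observed $\theta$ and $Z_1,\dots,Z_n$. The parameter is independent of the process, and the sender's payoff is $\sum_nw_n\E[u(p_n)]$. Problems, values and dominance are defined as before. Primes refer to a second general environment $G'$ with the same $K$.

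\begin{definition}\label{def:garbling}
$G$ is a \emph{time-changed garbling} of $G'$ if one can define, jointly with the process of $G'$, random integers $1\le\tau_1\le\tau_2\le\cdots$ and random words $Y^n\in Z^{\tau_n}$, each extending the previous one, such that for all $n$ and $t$:
\begin{itemize}
\item[(a)] The conditional law of $(\tau_i,Y^i)_{i\le n}$, given the entire process of $G'$, depends only on $Z'_1,\dots,Z'_n$.
\item[(b)] Given $\tau_1,\dots,\tau_n$ with $\tau_n=t$, the pair $(Y^n,X'_n)$ is distributed as $((Z_1,\dots,Z_t),X_t)$.
\item[(c)] $\sum_{i\ge1}w'_i\,\Pr(\tau_i=t)=w_t$.
\end{itemize}
\end{definition}

By (a), the sender of $G'$ can generate the clock and the words in real time. By (b), when the clock shows $t$ he holds a faithful copy of the first $t$ observations of $G$. By (c), the clock gives each period of $G$ its correct weight.

\begin{theorem}\label{thm:general}
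A general environment $G'$ dominates a general environment $G$ if and only if $G$ is a time-changed garbling of $G'$.
\end{theorem}

Suppose that both processes are constant over time and $w=w'$. Then (a) and (b) for $n=1$ imply that $Z_1$ is a garbling of $Z_1'$. Conversely, such a garbling satisfies the definition with $\tau_n=n$. So in this case the criterion is Blackwell's. For fully observed Markov chains and geometric weights, Theorem \ref{thm:main} gives its closed form.

\section{When Two Chains Have the Same Value: Homothety}\label{sec:homothety}

A transition matrix $M$ is a \emph{homothety} if $M=\beta I+(1-\beta)M^\infty$ for some $\beta\in[0,1)$. Its \emph{center} is $\pi_M$. The next result uses simple problems only and needs no spectral assumption.

\begin{theorem}\label{thm:rigid}
Let $M$ and $N$ be transition matrices. Then $v_\infty(u,M)=v_\infty(u,N)$ for every continuous $u:\Delta(K)\to\R$ if and only if either $M=N$, or $M$ and $N$ are homotheties with the same center.
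\end{theorem}

With independent states the value is the static one, so $v_\infty(u,M^\infty)=(\Cav u)(\pi_M)$. The choice $N=M^\infty$ therefore gives the homothety theorem of \cite{LS}. Theorem \ref{thm:rigid} adds that outside this class no two chains are equivalent. In particular, if $M$ is not a homothety, every transition matrix $N\ne M$ that is a time change of $M$ strictly helps some patient sender.

\section{Proofs}\label{sec:proofs}

We begin by describing the distributions of posteriors that the sender can induce. Fix $\Theta$ and $\rho$, and write $\Delta=\Delta(\Theta\times K)$. We regard a belief $q\in\Delta$ as a $\Theta\times K$ matrix, so that $qM$ is the belief one period later if no signal is sent. Distances are taken in the entrywise $\ell_1$-norm, which right multiplication by a stochastic matrix does not increase.

Let $\mathcal C$ be the set of continuous convex functions $f:\Delta\to[0,\infty)$. For $E=(M,\lm,p)$, let $\F(E)$ be the set of probability measures $\mu$ on $\Delta$ that have barycenter $\rho\otimes m_E$ and satisfy
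\begin{equation}\label{eq:feasible}
\lm\int f(qM)\,d\mu(q)\le\int f\,d\mu\qquad\forall f\in\mathcal C .
\end{equation}
This set is convex and weakly compact. For $\lm<1$, the \emph{outcome} of a strategy is the measure $(1-\lm)\sum_n\lm^{n-1}\mathrm{Law}(p_n)$.

\begin{lemma}\label{lm:outcomes}
If $\lm<1$, every outcome lies in $\F(E)$. For every $\lm\in(0,1]$,
\[
v(E,P)=\max_{\mu\in\F(E)}\int u\,d\mu .
\]
Consequently, $v(E',P)\ge v(E,P)$ for every continuous $u$ on $\Delta$ if and only if $\F(E)\subseteq\F(E')$.
\end{lemma}

\begin{proof}
Let $\lm<1$. Given the first $n$ signals, the expectation of $p_{n+1}$ is $p_nM$. Hence every outcome has barycenter $\rho\otimes m_E$, and $\E f(p_nM)\le\E f(p_{n+1})$ for $f\in\mathcal C$. Summing over $n$ and using $f(p_1)\ge0$ gives \eqref{eq:feasible}. Thus $v(E,P)\le\max_{\F(E)}\int u\,d\mu$.

The concavification of a continuous function on a simplex is continuous. Indeed, it is upper semicontinuous by Carath\'eodory's theorem and compactness, and lower semicontinuous by \cite[Theorem 10.2]{Rock}. The map
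\[
g\mapsto\Cav\big[(1-\lm)u+\lm g(\cdot\,M)\big]
\]
is therefore a contraction on the continuous functions on $\Delta$. Let $W$ be its fixed point. The sender can split any current belief into any finite family of posteriors that averages to it \cite{KG}. By always using a split that attains the concavification, he obtains $W(\rho\otimes p)$. So $W(\rho\otimes p)\le v(E,P)$.

Given $\eps>0$, choose a linear function $\ell$ with $\ell\ge W$ on $\Delta$ and $\ell(\rho\otimes p)\le W(\rho\otimes p)+\eps$. Then $f=\ell-W\in\mathcal C$. Since $(1-\lm)u\le W-\lm W(\cdot\,M)$, every $\mu\in\F(E)$ satisfies
\begin{align*}
(1-\lm)\int u\,d\mu&\le\int\big[\ell(q)-\lm\ell(qM)\big]d\mu-\int\big[f(q)-\lm f(qM)\big]d\mu\\
&\le\ell\big(\rho\otimes(m_E-\lm m_EM)\big)=(1-\lm)\,\ell(\rho\otimes p).
\end{align*}
Letting $\eps\to0$ proves the formula for $\lm<1$.

As $\lm\uparrow1$, the compact sets $\F(M,\lm)$ decrease to $\F(M,1)$. This gives the existence of the limit and the formula for $\lm=1$. The last assertion follows from the separation theorem.
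\end{proof}

Two constructions drive the necessity proofs. The first applies to any process $(X_n,Z_n)$; in the Markov case we take $Z=K$ and $Z_n=X_n$. Identify $Z$ with a cyclic group, and let $J$ be a finite set of periods. Let
\[
\theta=\big(\kappa_n,(\eta_{n,s})_{s\in Z}\big)_{n\in J},
\]
where the keys $\kappa_n$ are uniform on $Z$, the $\eta_{n,s}$ are fair bits, and all are independent. The \emph{diary strategy} announces, in each period $n\in J$, the pair
\[
s_n=\kappa_n+Z_n,\qquad e_n=\eta_{n,s_n},
\]
and is silent in the other periods. The first entry is a one-time pad. The second leaves a permanent mark of the announcement in the receiver's belief about $\theta$.

Given the process, the pairs $(s_n,e_n)$ are independent and uniform. Also, the bits are independent of the keys and of the process. Hence the following hold conditionally on the signals sent up to period $t$.
\begin{itemize}
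\item[(D1)] The process has its prior law, and $\kappa_n=s_n-Z_n$ for all $n\in J$ with $n\le t$.
\item[(D2)] The bit $\eta_{n,s}$ equals $e_n$ if $n\le t$ and $s=s_n$. Otherwise it is a fair bit.
\end{itemize}

The second construction produces stationary distributions of posteriors on finite absorbing sets. Let $V_\Theta$ be the space of real $\Theta\times K$ matrices whose rows sum to zero. For $y\in V_\Theta$ we have $yM^\infty=0$, and we write $y\T(M)=\{yB:B\in\T(M)\}$.

\begin{lemma}\label{lm:local}
Assume that $\rho$ has full support and that $\F(M,1)\subseteq\F(E')$, where $E'=(N,\lm',p')$. Then $\pi_N=\pi_M$, and $yN\in y\T(M)$ for every $y\in V_\Theta$.
\end{lemma}

\begin{proof}
Let $o=\rho\otimes\pi_M$. If $\mu\in\F(M,1)$, apply \eqref{eq:feasible} for $E'$ to the distance from $\conv(\operatorname{supp}\mu)$. Since $\lm'>0$, we obtain
\begin{equation}\label{eq:support}
qN\in\conv(\operatorname{supp}\mu)\qquad\forall q\in\operatorname{supp}\mu .
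\end{equation}
Taking for $\mu$ the Dirac measure at $o$ gives $oN=o$, that is, $\pi_N=\pi_M$.

By homogeneity we may assume that $\|y\|$ is less than the smallest entry of $o$. Let $\eps>0$ be less than this entry as well. Put $z_0=y$, and choose $z_1,\dots,z_d\in V_\Theta$ of norm at most $\eps$ whose convex hull is a neighborhood of $0$ in $V_\Theta$. For $L$ large, every $z_iM^L$ is interior to $\conv\{z_0,\dots,z_d\}$. Thus $z_iM^L=\sum_j\alpha_{ij}z_j$ with strictly positive convex weights $\alpha_{ij}$.

Consider a Markov chain on $\{0,\dots,d\}\times\{0,\dots,L-1\}$. It moves from $(i,n)$ to $(i,n+1)$ if $n<L-1$, and from $(i,L-1)$ to $(j,0)$ with probability $\alpha_{ij}$. It is irreducible, so its stationary distribution has full support. Attach to $(i,n)$ the belief $o+z_iM^n\in\Delta$, and let $\mu$ be the stationary law of this belief.

If the current belief is $q$, the expected next belief is $qM$. By Jensen's inequality and stationarity, $\mu$ satisfies \eqref{eq:feasible} with $\lm=1$. Its barycenter lies in $o+V_\Theta$ and is fixed by $M$, so it equals $o$. Hence $\mu\in\F(M,1)$.

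The support of $\mu$ contains $o+y$, and lies within distance $\eps$ of the convex set $o+y\T(M)$. By \eqref{eq:support}, $yN$ is within $\eps$ of the compact set $y\T(M)$. Let $\eps\to0$.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $A=\lm M$ and $A^\infty=\lim_jA^j$, and let $H$ be the closed convex hull in (iii). Then $H$ consists of the matrices $\sum_{0\le j\le\infty}b_jA^j$ with $b_j\ge0$ and $\sum_jb_j\le1$. Indeed, this set is convex, and it is compact because $j\mapsto A^j$ is continuous on $\{0,1,\dots,\infty\}$.

(iii)$\Rightarrow$(ii). Write $\lm'N=\sum_jb_jA^j$ and put $a_j=b_j\lm^j/\lm'$. Then $N=\sum_ja_jM^j$, and comparing row sums gives $\sum_ja_j=1$. A clock with law $(a_j)$ satisfies $\lm'\E[\lm^{-\tau}]\le\sum_jb_j\le1$.

(ii)$\Rightarrow$(i). Fix $\Theta$ and $\rho$, and let $\mu\in\F(E)$ and $f\in\mathcal C$. Since $f(\cdot\,M^j)\in\mathcal C$, iterating \eqref{eq:feasible} gives
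\[
\int f(qM^j)\,d\mu\le\lm^{-j}\int f\,d\mu
\]
for every finite $j$. If $\lm=1$, this extends to $j=\infty$ by continuity. If $\lm<1$, then $\tau$ is finite almost surely. By convexity,
\[
\lm'\int f(qN)\,d\mu\le\lm'\,\E\int f(qM^\tau)\,d\mu\le\lm'\,\E[\lm^{-\tau}]\int f\,d\mu\le\int f\,d\mu .
\]
Thus $\mu\in\F(E')$, and Lemma \ref{lm:outcomes} gives (i).

(i)$\Rightarrow$(iii) \emph{when} $\lm=1$. We have already seen that $m_{E'}=m_E$. Apply Lemma \ref{lm:local} with $\Theta=K$ and $y=I-M^\infty$. It gives $B\in\T(M)$ with $(I-M^\infty)N=(I-M^\infty)B$. Since $M^\infty N=M^\infty=M^\infty B$, we get $N=B$. Hence $\lm'N\in H$.

(i)$\Rightarrow$(iii) \emph{when} $\lm<1$. Suppose that $\lm'N\notin H$, and write $\langle C,B\rangle=\sum_{i,j}C_{ij}B_{ij}$. Since $0\in H$, there is a matrix $C$ such that
\begin{equation}\label{eq:separate}
\langle C,A^j\rangle\le1\quad\forall j\ge0,\qquad c:=\lm'\langle C,N\rangle>1 .
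\end{equation}
Choose $n_0$ such that $\xi_n:=pM^{n-1}$ has full support for all $n\ge n_0$. Let $J=\{n_0,\dots,n_0+L-1\}$, and let $(p_t)$ be the posteriors under the diary strategy in $E$.

For $n\in J$, $s\in K$ and $e\in\{0,1\}$, define a linear function on $\Delta$ by
\[
\ell_{n,s,e}(q)=\sum_{\theta,x}q(\theta,x)\left[\frac{C_{s-\kappa_n,\,x}}{\xi_n(s-\kappa_n)}-R\,\mathbf 1\{\eta_{n,s}\ne e\}\right].
\]
Here $R>0$ is so large that the fraction never exceeds $R/2$. Let
\[
f=\max\Big\{0,\ \max_{n,s,e}\lm^{-n}\ell_{n,s,e}\Big\}\in\mathcal C .
\]

By (D2), $\ell_{n,s,e}(p_t)\le0$ unless $n\le t$ and $(s,e)=(s_n,e_n)$. In that case the penalty vanishes. By (D1), the law of $(s-\kappa_n,x)$ under $p_t$ is then the prior law of $(X_n,X_t)$, and so $\ell_{n,s,e}(p_t)=\langle C,M^{t-n}\rangle$. Therefore
\[
\lm^tf(p_t)\le\max\Big\{0,\ \max_{n\in J,\ n\le t}\langle C,A^{t-n}\rangle\Big\}.
\]
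The right-hand side is $0$ for $t<n_0$. It is at most $1$ for $t\in J$, by \eqref{eq:separate}. It is at most $\|C\|\lm^{t-\max J}$ for $t>\max J$. Summing,
\begin{equation}\label{eq:upper}
\sum_{t\ge1}\lm^t\,\E f(p_t)\le L+\frac{\lm\|C\|}{1-\lm}.
\end{equation}

On the other hand, for $t\in J$ the same computation gives $\ell_{t,s_t,e_t}(p_tN)=\langle C,N\rangle$. Hence
\begin{equation}\label{eq:lower}
\lm'\sum_{t\ge1}\lm^t\,\E f(p_tN)\ge cL .
\end{equation}

By Lemma \ref{lm:outcomes}, the outcome of the diary strategy lies in $\F(E)\subseteq\F(E')$. So the left-hand side of \eqref{eq:lower} is at most that of \eqref{eq:upper}. Since $c>1$, this is impossible for large $L$.
\end{proof}

For simple problems, Lemma \ref{lm:local} provides a clock for each $y$ separately. The next lemma shows that under tameness one clock serves all of them. Linear maps act on the right.

\begin{lemma}\label{lm:algebra}
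Let $T$ be a tame linear map on a finite-dimensional real space $V$, and let $\mathcal K$ be a bounded set of real polynomials in $T$. If a linear map $S$ satisfies $yS\in y\mathcal K$ for every $y\in V$, then $S\in\mathcal K$.
\end{lemma}

\begin{proof}
Let $\chi$ be the minimal polynomial of $T$. Let $\mathcal A$ be the algebra of complex polynomials in $T$, acting on the complexification of $V$. For an eigenvalue $\zeta$, let $P_\zeta\in\mathcal A$ be the value at $T$ of $\chi(z)/(z-\zeta)$. Its rank is the number of Jordan blocks of maximal size for $\zeta$.

Call a vector $x$ \emph{separating} if $B\mapsto xB$ is injective on $\mathcal A$. This holds whenever $xP_\zeta\ne0$ for all $\zeta$, because the polynomials that annihilate $x$ are the multiples of a divisor of $\chi$.

Fix $x\in V$ with $xP_\zeta\ne0$ for all $\zeta$. Let $y\in V$ be such that, for every non-real $\zeta$, the vector $yP_\zeta$ is not a complex multiple of $xP_\zeta$. By tameness, this excludes only finitely many proper subspaces of $V$. For non-real $\zeta$, the vector $(x+ty)P_\zeta$ is nonzero for every $t\in\mathbb C$. For real $\zeta$, it vanishes for at most one $t$, and that $t$ is real. So $x+ty$ is separating except at finitely many real nonzero values of $t$.

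For every other real $t$, the equation
\[
(x+ty)B=(x+ty)S
\]
has a unique solution $B(t)\in\mathcal A$, and $B(t)\in\mathcal K$. Apply Cramer's rule with a maximal minor that is nonzero at $t=0$. It shows that $B(t)$ agrees, at $t=0$ and at all but finitely many real $t$, with a rational function of $t$. This function satisfies the equation identically.

It has no non-real pole, since near a non-real $t$ the maps $B\mapsto(x+ty)B$ are injective with uniformly bounded inverses. It has no real pole and no pole at infinity, since $\mathcal K$ is bounded. It is therefore constant and equal to $B(0)$, and this gives $yS=yB(0)$. The map $B(0)\in\mathcal K$ does not depend on $y$, and the admissible $y$ are dense in $V$. Hence $S=B(0)$.
\end{proof}

From now on $V=\{y\in\R^K:\sum_iy_i=0\}$ and $\pi=\pi_M$. The restriction $T$ of $M$ to $V$ is tame exactly when $M$ is. Two matrices that fix $\pi$ and agree on $V$ are equal.

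\begin{proof}[Proof of Theorem \ref{thm:simple}]
For (ii), we have $\F(M,1)\subseteq\F(M,\lm)\subseteq\F(N,\lm')$. By Lemma \ref{lm:local}, $\pi N=\pi$ and $yN\in y\T(M)$ for all $y\in V$. Lemma \ref{lm:algebra}, applied to the restrictions of the members of $\T(M)$, gives $N\in\T(M)$.

We turn to (i). The implication (a)$\Rightarrow$(c) is a case of (ii), and (c)$\Rightarrow$(a) follows from Theorem \ref{thm:main}. If $C$ is closed and $M$-absorbing, the compact set $\conv(C)$ is invariant under every member of $\T(M)$. This gives (c)$\Rightarrow$(b). Now assume (b). The sets $\{\pi\}$ and $\pi+y\T(M)$, for small $y\in V$, are closed, convex and $M$-absorbing. Hence $\pi N=\pi$ and $yN\in y\T(M)$, and Lemma \ref{lm:algebra} gives (c).

For (iii), first let $N=aI+bM+cM^\infty$ with convex weights $a,b,c$. For $\mu\in\F(M,\lm)$ and $f\in\mathcal C$, Jensen's inequality gives $f(\pi)\le\int f\,d\mu$. Thus
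\[
\lm\int f(qN)\,d\mu\le\lm a\int f\,d\mu+b\lm\int f(qM)\,d\mu+\lm cf(\pi)\le\int f\,d\mu ,
\]
and so $\mu\in\F(N,\lm)$.

Conversely, assume simple dominance for every $\lm\in(0,1)$. By (ii), $\pi N=\pi$. Fix a small $y\in V$ and $\eps>0$, and let
\[
f(q)=\max\big\{0,\ \dist\big(q,\ \pi+\conv\{0,y,yM\}\big)-\eps\big\}.
\]
Choose $\delta\in(0,\frac12)$ with $\delta\|y\|/(1-\delta)\le\eps$. In the first period let the sender split $\pi$ into $\pi+y$, with probability $\delta$, and $\pi-\delta y/(1-\delta)$. Afterwards he is silent. On the second branch $f(p_n)=0$ for all $n$, and on the first $f(p_1)=f(p_2)=0$. The outcome lies in $\F(N,\lm)$, so
\[
\lm(1-\lm)\,\delta f(\pi+yN)\le\lm^2\delta\max f .
\]
Letting $\lm\to0$ and then $\eps\to0$ gives $yN\in\conv\{0,y,yM\}$. Apply Lemma \ref{lm:algebra} with $\mathcal K=\conv\{0,I,T\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:sharp}]
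For (ii), $M$ acts on $V_\Theta=V\oplus V$ as $T\oplus T$. This map is tame, since every Jordan block is doubled. Lemmas \ref{lm:local} and \ref{lm:algebra} give $N\in\T(M)$.

For (i), use the notation of the proof of Lemma \ref{lm:algebra}. Let $\zeta$ be a non-real eigenvalue for which $P_\zeta$ has rank one. Write $yP_\zeta=\varphi(y)g$, where $g\ne0$ and $\varphi$ is a nonzero complex linear functional. Then $gT=\zeta g$ and $\varphi(yT)=\zeta\varphi(y)$. Define a real linear map $U$ on $V$ by
\[
yU=\operatorname{Re}\big(\overline{\varphi(y)}\,g\big).
\]
We have $y(TU-UT)=\operatorname{Re}\big((\bar\zeta-\zeta)\overline{\varphi(y)}\,g\big)$. This is nonzero whenever $\varphi(y)\ne0$, since no nonzero multiple of $g$ is real. So $U$ does not commute with $T$.

For each $y\in V$ we have $yU=y\operatorname{Re}(\omega P_\zeta)$, for some $\omega$ of modulus one that depends on $y$. Hence, with $d=\deg\chi$, there is a constant $r>0$ such that $yU=\sum_{j<d}r_j(y)\,yT^j$ with $|r_j(y)|\le r$. Define $N$ by $\pi N=\pi$ and
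\[
yN=\eps\sum_{j<d}yT^j+\frac\eps r\,yU\qquad\forall y\in V .
\]
For small $\eps>0$, the matrix $N$ is stochastic with positive entries, and $2\eps d\le1$. It does not commute with $M$, so it is not a time change of $M$. Moreover, $yN=\sum_{j<d}a_j(y)\,yM^j$ with $0\le a_j(y)\le2\eps$.

Let $\mu\in\F(M,1)$ and $f\in\mathcal C$. We must show that $\int f(qN)\,d\mu\le\int f\,d\mu$. Affine functions satisfy this with equality. Subtracting one that supports $f$ at $\pi$, we may assume that $f\ge0$ and $f(\pi)=0$. Convexity then gives $f(qN)\le2\eps\sum_{j<d}f(qM^j)$. By \eqref{eq:feasible},
\[
\int f(qN)\,d\mu\le2\eps d\int f\,d\mu\le\int f\,d\mu .
\]
Thus $\F(M,1)\subseteq\F(N,1)$, which is (a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:period}]
If $s=jt$ for an integer $j$, apply Theorem \ref{thm:main} with $\tau\equiv j$. Conversely, simple dominance and Theorem \ref{thm:simple}(ii) give a clock with $e^{sQ}=\E[(e^{tQ})^\tau]$. Let $-a$ and $-b$ be eigenvalues of $Q$ with $0<a<b$, and put $W=e^{-at\tau}$. Applying the identity to the corresponding eigenvectors gives $\E[W]=e^{-as}$ and $\E[W^{b/a}]=e^{-bs}=(\E[W])^{b/a}$. By strict convexity $W$ is constant. Hence $\tau\equiv s/t$, which must be an integer.
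\end{proof}

We move on to general processes. The outcome of a strategy in $G$ is $\sum_nw_n\mathrm{Law}(p_n)$.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Suppose that $G$ is a time-changed garbling of $G'$, and let $\sigma$ be a strategy in $G$. By (a), the sender of $G'$ can generate $(\tau_n,Y^n)$ in real time, independently of $\theta$. Let him feed $\theta$ and the letters of the words $Y^n$, one at a time, to $\sigma$. In period $n$ he announces $\tau_n$ and the first $\tau_n$ signals that $\sigma$ has produced.

Condition on $\tau_1,\dots,\tau_n$ with $\tau_n=t$. By (b), the parameter, the state $X'_n$ and these $t$ signals have the same joint law as $\theta$, $X_t$ and the first $t$ signals under $\sigma$ in $G$. The posterior in period $n$ is therefore distributed as $p_t$ under $\sigma$. By (c), the two strategies have the same outcome. Hence $G'$ dominates $G$.

Conversely, assume that $G'$ dominates $G$, and fix $L$. In $G$, take the diary strategy with $J=\{1,\dots,L\}$. Add to $\theta$ one more independent fair bit $\eta_*$, which the sender discloses in period $L+1$. Let $\mu$ be the resulting outcome.

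For a history $h=(s_i,e_i)_{i\le t}$ of length $|h|=t\in J$, let $q_h$ be the posterior after $h$. Let $B_h$ be the set of parameters with $\eta_{i,s_i}=e_i$ for all $i\le t$. By (D2),
\begin{equation}\label{eq:label}
q_{h'}(B_h)=1\iff h'\text{ equals or extends }h .
\end{equation}
Put $D_h=\{q_h\}$, and $D_{*e}=\{q:q(\eta_*=e)=1\}$ for $e=0,1$. These finitely many sets are compact, convex and pairwise disjoint. Their union $D$ carries $\mu$, and $\mu(D_h)=w_{|h|}(2|Z|)^{-|h|}$.

The set of outcomes in $G'$ is convex, since the sender can start with a public lottery over strategies. By dominance and the separation theorem, $\mu$ is the weak limit of the outcomes $\mu^j$ of some strategies $\sigma^j$ in $G'$. Under $\sigma^j$, let $r_n$ be the index ($h$, $*0$ or $*1$) of the set nearest to the posterior $p_n$, with a fixed rule for ties. Pass to a subsequence along which the law of $(\theta,(X'_n,Z'_n,r_n)_{n\ge1})$ converges. The limit law has three properties.

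\begin{itemize}
\item[(1)] \emph{The law of $r_1,\dots,r_n$, given $\theta$ and the entire process, depends only on $\theta,Z'_1,\dots,Z'_n$.} This holds for each $j$, and the joint law of $\theta$ and the process does not vary with $j$.

\item[(2)] \emph{The law of $(\theta,X'_n)$ given $r_1,\dots,r_n$ lies in $D_{r_n}$.} Under $\sigma^j$ this conditional law is $\E[p_n\mid r_1,\dots,r_n]$. By convexity, its expected distance from $D_{r_n}$ is at most
\[
\E\dist(p_n,D)\le\frac1{w'_n}\int\dist(q,D)\,d\mu^j\longrightarrow0 .
\]

\item[(3)] \emph{$\sum_nw'_n\Pr(r_n=h)=\mu(D_h)$ for every $h$.} Under $\sigma^j$ the left-hand side is the $\mu^j$-measure of the set of beliefs assigned to $h$. The boundary of that set does not meet $D$.
\end{itemize}

By (2), $\theta\in B_h$ almost surely on the event $\{r_n=h\}$. If also $r_{n+1}=h'$, then (2) and \eqref{eq:label} show that $h'$ equals or extends $h$. Likewise, $r_n=*e$ implies $\eta_*=e$, and hence $r_{n+1}=*e$. If $r_n=h=(s_i,e_i)_{i\le t}$, define
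\[
\tau_n=t,\qquad Y^n=(s_i-\kappa_i)_{i\le t}.
\]
Otherwise put $\tau_n=\infty$, and let $Y^n$ be a dummy symbol.

The clock is non-decreasing, and the words extend one another while it is finite. Since $\theta$ is independent of the process, (1) gives condition (a) of Definition \ref{def:garbling}. By (2) and (D1), condition (b) holds for $t\le L$. By (3), so does condition (c).

Finally, let $L\to\infty$. Condition (c) gives $w'_n\Pr(\tau_n>t)\le\sum_{i>t}w_i$ for $t\le L$. Hence, along a subsequence, the joint law of the process and $(\tau_n,Y^n)_{n\ge1}$ converges to a law under which every $\tau_n$ is finite. Condition (a) passes to the limit as in (1). Condition (b) is a family of linear identities between finite-dimensional probabilities, so it passes as well. Condition (c) passes by dominated convergence.
\end{proof}

It remains to prove the result on homotheties.

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
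Two homotheties with the same center are time changes of one another. By Theorem \ref{thm:main} they have the same asymptotic values.

Conversely, suppose that the values agree. By Lemmas \ref{lm:outcomes} and \ref{lm:local}, $\pi_N=\pi_M$ and $yN\in y\T(M)$ for all $y\in V$. Since $\T(M)$ is closed under products, iterating gives $y\T(N)\subseteq y\T(M)$. By symmetry the two sets are equal, and we denote them by $O(y)$. The extreme points of $O(y)$ belong to $\{yM^j:0\le j\le\infty\}$, and also to $\{yN^j:0\le j\le\infty\}$. We make two observations.

First, if $x\in O(xM)$ then $x=0$. Indeed, in that case $O(x)=O(xM)=O(x)M$. Thus $O(x)=O(x)M^n$ for all $n$, and these sets shrink to $\{0\}$.

Second, if $yM^{j+1}$ is a nonzero extreme point of $O(y)$, then so is $yM^j$. To see this, note that $M$ maps $O(y)$ into itself. So $\{x\in O(y):xM=yM^{j+1}\}$ is a non-empty face of $O(y)$, and it contains an extreme point $yM^i$. Then $yM^{i+1}=yM^{j+1}\ne0$. As $M$ has no nonzero periodic point in $V$, we get $i=j$. The same argument applies to $N$.

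Now let $y\in V$ be such that $O(y)$ is not the segment $[0,y]$. Then $O(y)$ has an extreme point other than $0$ and $y$. By the second observation, both $yM$ and $yN$ are nonzero extreme points, and neither equals $y$. Hence $yN=yM^j$ and $yM=yN^i$ for some finite $i,j\ge1$. If $j\ge2$, then
\[
yM=yN^i\in O(yN)=O(yM^j)\subseteq O(yM^2),
\]
and the first observation gives $yM=0$, a contradiction. So $yN=yM$.

If instead $O(y)=[0,y]$ and $y\ne0$, then $y$ is an eigenvector of $M$ with eigenvalue in $[0,1)$. When $M$ is not a homothety, such vectors lie in finitely many proper subspaces of $V$. Then $yN=yM$ on a dense subset of $V$, and $N=M$. The same conclusion holds when $N$ is not a homothety.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHNS} G. Ashkenazi-Golan, P. Hern\'andez, Z. Neeman and E. Solan, Markovian persuasion with two states, \emph{Games Econom. Behav.} 142 (2023), 292--314.

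\bibitem{Blackwell} D. Blackwell, Equivalent comparisons of experiments, \emph{Ann. Math. Statist.} 24 (1953), 265--272.

\bibitem{DF} J. A. Deddens and P. A. Fillmore, Reflexive linear transformations, \emph{Linear Algebra Appl.} 10 (1975), 89--93.

\bibitem{Ely} J. C. Ely, Beeps, \emph{Amer. Econom. Rev.} 107 (2017), 31--53.

\bibitem{Gr} E. Greenshtein, Comparison of sequential experiments, \emph{Ann. Statist.} 24 (1996), 436--448.

\bibitem{HIY} D. Hadwin, I. Ionascu and H. Yousefi, $\R$-orbit reflexive operators, arXiv:1112.1904.

\bibitem{KG} E. Kamenica and M. Gentzkow, Bayesian persuasion, \emph{Amer. Econom. Rev.} 101 (2011), 2590--2615.

\bibitem{KS} K. A. Kopecky and R. M. H. Suen, Finite state Markov-chain approximations to highly persistent processes, \emph{Rev. Econom. Dynam.} 13 (2010), 701--714.

\bibitem{LS} E. Lehrer and D. Shaiderman, Markovian persuasion, \emph{Theoret. Econom.} 21 (2026), 71--98; arXiv:2111.14365.

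\bibitem{RSV} J. Renault, E. Solan and N. Vieille, Optimal dynamic information provision, \emph{Games Econom. Behav.} 104 (2017), 329--349.

\bibitem{RV} J. Renault and X. Venel, Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces, \emph{Math. Oper. Res.} 42 (2017), 349--376.

\bibitem{RenouV} L. Renou and X. Venel, Comparing experiments in discounted problems, arXiv:2405.16458.

\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Sh} D. Shaiderman, On the monotonicity and rate of convergence of the Markovian persuasion value, \emph{Math. Oper. Res.}, doi:10.1287/moor.2023.0296; arXiv:2512.06794.

\bibitem{WW} M. Whitmeyer and C. Williams, Comparisons of sequential experiments for additively separable problems, preprint, 2024.

\end{thebibliography}

\end{document}
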